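# How far bandwidth choice can improve local multiple imputation

Claude

*Autonomous unpublished manuscript*

## Summary

Local multiple imputation fills in missing responses by two rounds of kernel resampling. We determine how much the choice of its two bandwidths can gain when a mean is estimated. We assume one periodic covariate, the normal kernel, twice differentiable model functions, exponential tails, and response probabilities bounded away from zero and one. The smoothing error is the mean squared distance between the estimator, averaged over the imputations, and the efficient linear statistic. Over a wide range of deterministic bandwidths this error is at least of order $n^{-8/5}$, unless a bias constant vanishes. We construct a data-driven bandwidth that reduces it to $O(n^{-16/9})$, leaves the algorithm unchanged, and keeps Rubin's variance estimator asymptotically unbiased. No estimator achieves a smaller order uniformly over the model. With $m$ imputations and a nonzero bias constant, the usual order $n^{-2/5}$ is optimal for deterministic bandwidths in our range only if $m\ge14$. Finally, for fixed $m\geq2$, the jackknife selector proposed for the method becomes uniformly distributed over any finite grid of candidates when each candidate receives fresh imputations.

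*Some key words:* Bandwidth selection; Jackknife; Kernel weights; Minimax lower bound; Multiple imputation; Second-order risk; Zero crossing.

## 1 Introduction

Aerts, Claeskens, Hens & Molenberghs (2002) impute a missing response by resampling twice from units with similar covariates. They balance the second-order terms of the mean squared error with bandwidths of order $n^{-2/5}$, which leaves a term of order $n^{-8/5}$. They also propose a jackknife selector for the constants and leave its theory open.

Finding the best deterministic bandwidth and then estimating it is the usual programme for kernel-based semiparametric estimators; see Härdle et al. (1992), Powell & Stoker (1996) and Ichimura & Linton (2005). We show, in the setting of §2, that a random bandwidth can beat this benchmark by a power of $n$. As the first bandwidth decreases, the second-order error of the estimator oscillates with growing amplitude. It therefore passes through zero, and the data reveal approximately where.

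Several ingredients have precedents. Faster remainders can be obtained by changing the estimator, for example by generalised jackknifing (Schucany & Sommers, 1977; Cattaneo et al., 2013) or by cross-fitting. With two derivatives and one covariate, the bound that Newey & Robins (2018) describe as the fastest known corresponds to a squared remainder of order $n^{-16/9}$. Such corrections use signed weights, which do not define resampling distributions. Ertefaie et al. (2023) tune an estimator so that it nearly solves an influence-function equation, in order to obtain first-order efficiency. Hazelton (1998) uses bandwidths at which the bias of a density estimator vanishes. Our main contribution is to show that the stochastic term supplies a root with sufficiently high probability for the original resampling estimator to reach $n^{-16/9}$. The matching lower bound adapts the mixture constructions of Birgé & Massart (1995) and Robins et al. (2009).

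Section 2 gives the algorithm and the risk criterion. Deterministic bandwidths are treated in §3 and data-driven ones in §4. All results are asymptotic, and their proofs are in the Appendix.

## 2 Imputation scheme and risk

Let $(X_i,Y_i,\delta_i)$, $i=1,\ldots,n$, be independent and identically distributed, with $Y_i$ observed when $\delta_i=1$ and with $Y$ and $\delta$ independent given $X$. The target is $\mu_Y=E(Y)$, and $O$ denotes the observed data. To exclude boundary effects, $X$ takes values on the circle $\mathbb R/\mathbb Z$. Write $f$ for its density, and put
$$\pi(x)=E(\delta\mid X=x),\quad \mu(x)=E(Y\mid X=x),\quad \sigma^2(x)=\operatorname{var}(Y\mid X=x),$$
$$p=f\pi,\qquad q=f(1-\pi),\qquad r=q/p .$$

Fix $C_0\ge3$. The model $\mathcal P$, assumed throughout, consists of the laws for which

(i) $f$, $\pi$, $\mu$, $\sigma^2$ and their first two derivatives are bounded by $C_0$;

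(ii) $f$, $\pi$, $1-\pi$ and $\sigma^2$ are at least $1/C_0$;

(iii) $E\{\exp(|Y|/C_0)\mid X\}\le C_0$.

Let $K_h$ be the $N(0,h^2)$ density wrapped around the circle, and define
$$w_j(x;h)=\frac{\delta_jK_h(x-X_j)}{\sum_k\delta_kK_h(x-X_k)},\qquad (S_hy)(x)=\sum_jw_j(x;h)y_j. \tag{1}$$
The smoother $S_h$ acts on a function through its values at the $X_j$. The local resampling algorithm of Aerts et al. (2002) runs the first two steps below independently for $\ell=1,\ldots,m$.

*Step 1: Resampling.* Independently for each $k$ with $\delta_k=1$, set $Y_k^*(\ell)=Y_j$ with probability $w_j(X_k;h)$.

*Step 2: Imputation.* Independently for each $i$ with $\delta_i=0$, set $Y_i^+(\ell)=Y_k^*(\ell)$ with probability $w_k(X_i;g)$.

*Step 3: Combination.* Let $\hat\mu(\ell)$ be the mean of the $\ell$th completed sample, and let $\hat\mu$ be the average of these means.

Averaging over the imputations gives
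$$T(h,g)=E(\hat\mu\mid O)=n^{-1}\sum_i\{\delta_iY_i+(1-\delta_i)(S_gS_hY)(X_i)\}, \tag{2}$$
which we regard as the case $m=\infty$. All estimators are set to zero if no response is observed.

The efficient linear statistic is
$$\tau=n^{-1}\sum_i[\mu(X_i)+\delta_i\{Y_i-\mu(X_i)\}/\pi(X_i)].$$
Put $B_0=E[\sigma^2(X)\{1-\pi(X)\}/\pi(X)]$. The first-order constant of Aerts et al. is $c_0=n\operatorname{var}(\tau)+B_0/m$. We measure second-order risk by
$$\rho_m=E(\hat\mu-\tau)^2-\frac{B_0}{mn}=E(T-\tau)^2+\frac{E(v)-nB_0}{mn^2},\qquad v=n^2\operatorname{var}\{\hat\mu(1)\mid O\}. \tag{3}$$
This decomposition holds whenever the bandwidths are functions of $O$. We call $\rho_\infty=E(T-\tau)^2$ the smoothing error, since further imputations cannot remove it.

The criterion is tied to the mean squared error as follows. Obtain $P_t$ from $P$ by tilting the law of $Y$ given $X=x$ by $\exp\{ty/\pi(x)\}$. Call the new regression function $\mu_t$, tilt $f$ by $\exp\{\int_0^t\mu_u(x)\,du\}$, and keep $\pi$ fixed. If $\mathrm{bias}(t)$ is the bias of $\hat\mu$ under $P_t$, then for $t$ near zero
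$$\mathrm{MSE}_t(\hat\mu)=c_0(t)/n+\rho_m(t)+2\,\mathrm{bias}'(t)/n. \tag{4}$$
Average over $t$ with any fixed smooth, compactly supported density on whose support $P_t\in\mathcal P$. After integration by parts, the last term is $O\{n^{-1}\sup_t\rho_\infty(t)^{1/2}\}$. This is negligible in (5) and (8) below, so these results also describe the locally averaged mean squared error.

## 3 Deterministic bandwidths

Fix $\Lambda\ge1$ and consider the range
$$\mathcal H_n=\{(h,g):\ n^{-19/20}\le h\le\Lambda g,\quad g\le2n^{-2/9}\}.$$
Let $*$ denote convolution and $\|\cdot\|$ the $L^2(dx)$ norm. Define
$$\beta=\tfrac12\int\mu'(rp'-r'p),\qquad A_1=\int\sigma^2r,\qquad A_2=\int\sigma^2r^2,$$
$$G_1=K_h*K_g,\qquad G_2=K_h*K_h-K_h+K_h*K_g*K_g,$$
$$V=A_1\|G_1\|^2+A_2\|G_2\|^2,\qquad M=A_2(\|K_g*K_g\|^2-\|K_h\|^2)-A_1\|G_1\|^2 .$$
Uniformly over $\mathcal P$, $\mathcal H_n$ and $1\le m\le\infty$,
$$\rho_m=\beta^2(h^2+g^2)^2+n^{-2}(V+M/m)+o(g^4+n^{-2}h^{-1}). \tag{5}$$

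The variance term scales like that in equation (7) of Aerts et al., but it couples the two bandwidths and can be negative. For each law in $\mathcal P$ with $\beta\ne0$, there is a $c>0$ such that, for large $n$,
$$\inf_{\mathcal H_n}\rho_m\asymp n^{-8/5}\quad(14\le m\le\infty),\qquad \inf_{\mathcal H_n}\rho_m\le-cn^{-21/20}\quad(1\le m\le13). \tag{6}$$

Bandwidths of order $n^{-2/5}$ give $|\rho_m|=O(n^{-8/5})$. They are therefore rate optimal in the first case and not optimal in the second, which includes the values $m=3,5,10$ used in the simulations of Aerts et al. In the second case a small $h$ lowers the risk only because it makes the imputations less variable; the smoothing error increases. By the case $m=\infty$ of (6), the smoothing error is at least of order $n^{-8/5}$ throughout $\mathcal H_n$.

## 4 Data-driven bandwidths

### 4.1 Selection by root finding

Let
$$T_1(s)=n^{-1}\sum_i\{\delta_iY_i+(1-\delta_i)(S_sY)(X_i)\}$$
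be the single imputation estimator of Cheng (1994). Form the pilot value
$$T^\circ=\{4T_1(H)-T_1(2H)\}/3,\qquad H=n^{-2/9}.$$
Take $g=n^{-2/5}$, and let $\hat h$ be the largest solution in $[n^{-19/20},g]$ of
$$T(h,g)=T^\circ. \tag{7}$$
If there is none, put $\hat h=g$. Then run Steps 1–3 with $(\hat h,g)$. The weights remain those in (1), and every imputed value is an observed response.

Our main result is that, uniformly over $\mathcal P$ and $m$, for large $n$,
$$\mathrm{pr}\{(7)\text{ has no solution}\}\le Cn^{-0.18},\qquad \rho_m\le E\{T(\hat h,g)-\tau\}^2\le Cn^{-16/9}. \tag{8}$$
When $\beta\ne0$, the ratio of this smoothing error to that of the best deterministic pair in $\mathcal H_n$ is $O(n^{-8/45})$, even if that pair is chosen with knowledge of the true law.

The selected bandwidth has the familiar order, and the usual variance estimator still applies. Let $S^2=\hat W+(1+m^{-1})\hat B$ be Rubin's (1987) combination of the within- and between-imputation variances. For fixed $m\ge2$,
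$$g/\hat h=O_p(1),\qquad nE(\hat\mu-\mu_Y)^2\to c_0,\qquad nE(S^2)\to c_0. \tag{9}$$

### 4.2 A lower bound

The order of the smoothing error in (8) cannot be improved by another selector, other weights or another estimator. There is a $c>0$ such that, for large $n$,
$$\inf_{\tilde\mu}\ \sup_{P\in\mathcal P}E(\tilde\mu-\tau)^2\ge cn^{-16/9}, \tag{10}$$
where the infimum is over all estimators based on $O$.

### 4.3 The jackknife selector

In §5.2 of Aerts et al., a candidate $c=(C_h,C_g)$ stands for the bandwidths $cn^{-2/5}$. The estimator $\hat\mu^{(-i)}$ omits unit $i$ and shifts each remaining imputed value by the change in $S_gS_hY$ caused by this deletion and by passing to the bandwidths $c(n-1)^{-2/5}$. The pseudovalues are
$$\hat\mu_{n,i}=\frac{n^{4/5}\hat\mu-(n-1)^{4/5}\hat\mu^{(-i)}}{n^{4/5}-(n-1)^{4/5}},$$
with average $\bar\mu$. The selector $\hat c$ minimises
$$(\hat\mu-\bar\mu)^2+\{n(n-1)\}^{-1}\sum_i(\hat\mu_{n,i}-\bar\mu)^2$$
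over a grid.

Fix a law in $\mathcal P$, a finite $m\ge2$ and a finite grid $\mathcal C\subset(0,\infty)^2$. Suppose that the imputations for different candidates are drawn independently given $O$. Then, for every $c\in\mathcal C$,
$$\mathrm{pr}(\hat c=c\mid O)\to1/|\mathcal C|\quad\text{in probability}. \tag{11}$$
In the limit the selector ignores the data and picks the worst candidate as often as the best. Its criterion carries simulation noise of order $n^{-3/2}$, whereas the risk differences that it should detect are of order $n^{-8/5}$. Result (11) does not cover growing $m$ or common random numbers.

## Appendix

## Proofs

### *Preliminaries*

Unit $i$ is a donor if $\delta_i=1$ and a recipient otherwise. The design is $\{(X_i,\delta_i)\}$. A subscript $i$ on a function means evaluation at $X_i$. Put
$$e_i=Y_i-\mu_i,\qquad \zeta_i=e_i^2-\sigma_i^2,\qquad \eta_s=(ns)^{-1/2},\qquad \kappa=1/40 .$$
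Generic bandwidths $s,t$ lie between constant multiples of $n^{-19/20}$ and $n^{-2/9}$. Hence $\eta_s\le Cn^{-\kappa}$ and $s^2\le Cn^{-\kappa}\eta_s$.

Write $U\prec u$, or $U=O_\prec(u)$, if for all $\varepsilon,A>0$ the probability that $|U|>n^\varepsilon u$ for some value of the arguments, indices and bandwidths concerned is $O(n^{-A})$, uniformly over $\mathcal P$. We use three standard facts.

First, $\max_i|Y_i|\prec1$. For coefficients $c_i$ determined by the design, Rosenthal's inequality bounds $\sum c_ie_i$ and $\sum c_i\zeta_i$ by $O_\prec\{(\sum c_i^2)^{1/2}\}$.

Secondly, bounds for fixed bandwidths become uniform on taking a polynomially fine net. This is because all derivatives are polynomially bounded when the kernel density estimates are bounded below.

Thirdly, the variables whose expectations we take are bounded by powers of $n(1+\max_i|Y_i|)$. For them, $U\prec u$ implies $\{E(U^2)\}^{1/2}=O(n^\varepsilon u)$ for every $\varepsilon>0$.

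*Kernel sums.* For a mark $z$ with bounded conditional moments of each order, define the signed measure
$$\nu_z(I)=n^{-1}\sum_iz_i1(X_i\in I)-E\{z1(X\in I)\}.$$
Abbreviate $\nu_0=\nu_{1-\delta}$ and $\nu_1=\nu_\delta$. Rosenthal's inequality and a union bound over arcs with endpoints in $n^{-1}\mathbb Z$ give $\nu_z(I)\prec\{\max(|I|,n^{-1})/n\}^{1/2}$, uniformly over all arcs. Thus $\nu_z(I)\prec\eta_s(s+|I|)$.

Put $|F|_s=\sup|F|+s\sup|F'|$. Integration by parts gives, for every differentiable $F$, random or not, and for Lipschitz $\phi$,
$$|K_s*(F\nu_z)|_s\prec\eta_s|F|_s,\qquad K_s*(\phi\nu_z)-\phi\,K_s*\nu_z\prec s\eta_s. \tag{A1}$$
In particular $\hat p_s=K_s*(p+\nu_1)$, which is $n^{-1}$ times the denominator in (1), satisfies $|\hat p_s-p|_s\prec\eta_s$. If $\phi$ has two bounded derivatives, it follows that
$$S_s\phi-\phi\prec s^2+s\eta_s,\qquad |S_se|_s+|S_s\zeta|_s\prec\eta_s,\qquad S_se=\frac{K_s*\nu_{\delta e}}p+O_\prec(n^{-\kappa}\eta_s). \tag{A2}$$

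*Donor loads.* Define
$$a=K_g*\{(q+\nu_0)/\hat p_g\},\qquad L=K_h*\{a(p+\nu_1)/\hat p_h\}.$$
Then $a_k$ is the total Step 2 weight of donor $k$, and $L_j$ is the expected number of times that $Y_j$ is imputed in one completed sample. Insert
$$1/\hat p_s=1/p-(K_s*\nu_1)/p^2+O_\prec(n^{-\kappa}\eta_s).$$
By (A1), a product of two fluctuations costs an extra factor $\eta_s$, and moving a Lipschitz factor outside a convolution costs an extra factor $s$. We obtain $|a-r|_g\prec\eta_g$ and, on $\mathcal H_n$,
$$\begin{aligned}a-r&=(K_g*\nu_0-rK_g*K_g*\nu_1)/p+O_\prec(n^{-\kappa}\eta_g),\\ L-r&=K_h*(a-r)+(r/p)(K_h-K_h*K_h)*\nu_1+O_\prec(n^{-\kappa}\eta_h)\\ &=(G_1*\nu_0-rG_2*\nu_1)/p+O_\prec(n^{-\kappa}\eta_h).\end{aligned} \tag{A3}$$

*Quadratic sums.* Let $F=K_s*\nu_z$ and $\tilde F=K_t*\nu_{\tilde z}$, and let $\phi$ be Lipschitz. We claim that
$$\sum_i\delta_i\phi_iF_i\tilde F_i=\langle K_s,K_t\rangle\int\phi\,p\,f\,E(z\tilde z\mid X=x)\,dx+O_\prec\{n^{-\kappa}(st)^{-1/2}\}. \tag{A4}$$
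The same holds with $1-\delta_i$ and $q$ in place of $\delta_i$ and $p$.

To see this, assume $s\le t$. Integrating the first bound in (A1) over the circle shows that the left side equals $n\int\phi pF\tilde F$, up to the stated error. The expectation of this integral is the main term in (A4) plus $O(1)$.

The integral has the form $n^{-1}\sum_{i,j}H_{ij}$, where the kernel $H$ is degenerate and $H_{ij}\prec1+K_u(X_i-X_j)$, with $u^2=s^2+t^2$. Its centred diagonal part is $O_\prec(n^{-1/2}u^{-1})$. For the rest, use the inequality
$$E\Big|\sum_{i\ne j}H_{ij}\Big|^{2k}\le C_kE\Big(\sum_{i\ne j}H_{ij}^2\Big)^k,$$
which holds for degenerate kernels by randomisation and Khinchin's inequality (de la Peña & Giné, 1999, Ch. 3). Since $\sum H_{ij}^2\prec n^2/u$, the off-diagonal part is $O_\prec(u^{-1/2})$. This proves (A4).

### *Proof of (4)*

The score of the observed sample under $P_t$ is $n(\tau-\mu_Y)$, with both terms computed at $P_t$. Direct differentiation gives $d\mu_Y/dt=n\operatorname{var}(\tau)$. Hence
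$$\mathrm{bias}'(t)=nE\{(\hat\mu-\tau)(\tau-\mu_Y)\}.$$
Expanding the square of $(\hat\mu-\tau)+(\tau-\mu_Y)$ gives (4).

### *Proof of (5)*

Since $1+r=1/\pi$, we have $T-\tau=b+U$, where
$$b=n^{-1}\sum_i(1-\delta_i)(S_gS_h\mu-\mu)_i,\qquad U=n^{-1}\sum_j\delta_j(L_j-r_j)e_j.$$
Given the design, $b$ is fixed and $U$ is centred.

*The noise term.* Let a tilde refer to a second pair of bandwidths. By (A3) and (A4),
$$n^2\operatorname{cov}(U,\tilde U\mid\text{design})=A_1\langle G_1,\tilde G_1\rangle+A_2\langle G_2,\tilde G_2\rangle+O_\prec\{n^{-\kappa}(h\tilde h)^{-1/2}\}. \tag{A5}$$

*The bias term.* Let $z_i$ be either $1-\delta_i$ or $\delta_ir_i$. In both cases $fE(z\mid X)=q$. We first show that, in mean square,
$$n^{-1}\sum_iz_i(S_s\mu-\mu)_i=\beta s^2+O(s^4+s^2n^{-1/2}+n^{-1+\varepsilon}). \tag{A6}$$

Put $p_s=K_s*p$ and $\bar\mu_s=K_s*(p\mu)/p_s=\mu+O(s^2)$. The numerator of $S_s\mu-\bar\mu_s$ is $O_\prec(s\eta_s)$. Replacing its denominator $\hat p_s$ by $p_s$ therefore costs $O_\prec(s\eta_s^2)=O_\prec(n^{-1})$. The contribution of $S_s\mu-\bar\mu_s$ then becomes a $V$-statistic with kernel
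$$z_i\delta_jK_s(X_i-X_j)\{\mu(X_j)-\bar\mu_s(X_i)\}/p_s(X_i).$$
This kernel has conditional mean zero given unit $i$, and conditional mean $O(s^2)$ given unit $j$. Its second moment and its diagonal values are $O(s)$. By Hoeffding's decomposition the statistic is $O(s^2n^{-1/2}+n^{-1})$ in mean square.

The remaining average $n^{-1}\sum z_i(\bar\mu_s-\mu)(X_i)$ has standard deviation $O(s^2n^{-1/2})$ and expectation
$$\langle r,K_s*(p\mu)-p\mu\rangle-\langle r\mu,K_s*p-p\rangle+O(s^4).$$
Parseval's identity gives
$$\langle\phi,K_s*\chi-\chi\rangle=-\tfrac12s^2\langle\phi',\chi'\rangle+O(s^4\|\phi''\|\,\|\chi''\|).$$
The expectation is thus $\beta s^2+O(s^4)$, which proves (A6).

Now write
$$nb=\sum_i(1-\delta_i)(S_g\mu-\mu)_i+\sum_k\delta_ka_k(S_h\mu-\mu)_k.$$
Replacing $a_k$ by $r_k$ changes $b$ by $O_\prec\{\eta_g(h^2+h\eta_h)\}$. Two applications of (A6) give, in mean square,
$$b=\beta(h^2+g^2)+O\{n^\varepsilon(g^2\eta_g+n^{-1})\}. \tag{A7}$$
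Equations (A5) and (A7) prove (5) for $m=\infty$.

*The imputation variance.* Put $N=h^{-1}+n^2g^4$, so that $N\ge cn^{2/5}$ on $\mathcal H_n$. By (3), it suffices to prove
$$v=v_0+M+O_\prec(n^{-\kappa}N), \tag{A8}$$
where
$$v_0=\sum_i\{(1-\delta_i)(1+2r_i)\sigma_i^2-\delta_ir_i^2\sigma_i^2+\delta_i(r_i^2+r_i)\zeta_i\}$$
is free of the bandwidths and has expectation $nB_0$.

Let $Q_{ik}=(1-\delta_i)w_k(X_i;g)$, $\alpha_k=\operatorname{var}(Y_k^*\mid O)$ and $\gamma_i=\operatorname{var}(Y_i^+\mid O)$. Distinct recipients $i,i'$ have conditional covariance $\sum_kQ_{ik}Q_{i'k}\alpha_k\ge0$. Hence
$$v=\sum_i(1-\delta_i)\gamma_i+\sum_k\delta_k\Big(a_k^2-\sum_iQ_{ik}^2\Big)\alpha_k.$$

Put $\omega=g^2+g\eta_h$. Under either set of resampling weights, the variance of $\mu$ is $O_\prec(g^2)$, and its covariance with $e$ is $O_\prec(g\eta_h)$ by (A1) and (A2). Therefore
$$\begin{aligned}\alpha_k&=\sigma_k^2+(S_h\zeta)_k-(S_he)_k^2+O_\prec(\omega),\\ \gamma_i&=\sigma_i^2+(S_gS_h\zeta)_i-(S_gS_he)_i^2+O_\prec(\omega).\end{aligned}$$
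These errors are small enough, because $n\omega\le N^{1/2}+N^{3/4}\le Cn^{-\kappa}N$.

We evaluate the resulting sums, each up to $O_\prec(n^{-\kappa}N)$.

(a) Write $a^2=(a-r)^2+2ar-r^2$, and note that $\sum\delta_ka_k\phi_k=\sum(1-\delta_i)(S_g\phi)_i$. By (A2)–(A4), $\sum\delta_ka_k^2\sigma_k^2$ equals
$$A_1\|K_g\|^2+A_2\|K_g*K_g\|^2+\sum_i\{2(1-\delta_i)r_i-\delta_ir_i^2\}\sigma_i^2.$$

(b) The sum $\sum\delta_k(a_k^2+a_k)(S_h\zeta)_k$ is linear in the $\zeta_j$. Its coefficients depend on the design and equal $\delta_j\{r_j^2+r_j+O_\prec(\eta_h)\}$. It is therefore $\sum\delta_j(r_j^2+r_j)\zeta_j+O_\prec(h^{-1/2})$.

(c) By (A2) and (A4), $\sum\delta_ka_k^2(S_he)_k^2$ equals $A_2\|K_h\|^2$.

(d) We have $S_gS_he=G_1*\nu_{\delta e}/p+O_\prec(n^{-\kappa}\eta_h)$; when $g>h$, factor $K_h$ out of $K_g$ before applying (A1). By (A4), $\sum(1-\delta_i)(S_gS_he)_i^2$ equals $A_1\|G_1\|^2$.

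(e) For a donor $k$, $\sum_iQ_{ik}^2=n^{-1}\|K_g\|^2(q/p^2)_k\{1+O_\prec(n^{-\kappa})\}$. Hence $\sum_{i,k}Q_{ik}^2\alpha_k$ equals $A_1\|K_g\|^2$.

Adding $\sum(1-\delta_i)\sigma_i^2$, (a) and (b), and subtracting (c)–(e), gives (A8).

### *Proof of (6)*

Up to exponentially small terms, $\langle K_s,K_t\rangle=k_0(s^2+t^2)^{-1/2}$, where $k_0$ is the standard normal density at zero. Put
$$d_0=\tfrac12+2^{-1/2}-2\cdot3^{-1/2}=0.052406\ldots.$$
With $x=g^2/h^2$,
$$h\|G_2\|^2/k_0=d_0+(2+4x)^{-1/2}-2\{(2+2x)^{-1/2}-(3+2x)^{-1/2}\}.$$
The subtracted term is at most $(2+2x)^{-3/2}$, which is less than $(2+4x)^{-1/2}$. It follows that
$$h(V+M/m)\ge k_0A_2(d_0-2^{-1/2}/m),$$
with equality in the limit $x\to\infty$. The right side changes sign at $m=2^{-1/2}/d_0=13.49\ldots$.

For $m\ge14$, (5) gives $\rho_m\asymp g^4+n^{-2}h^{-1}$, whose minimum over $\mathcal H_n$ has order $n^{-8/5}$. For $m\le13$, take $h=n^{-19/20}$ and $g=n^{-2/5}$ in (5).

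### *Proof of (8)*

*The pilot value.* The difference $T_1(s)-\tau$ is the left side of (A6), with $z=1-\delta$, plus $n^{-1}\sum\delta_k(a_k-r_k)e_k$, where $a$ is computed at bandwidth $s$. By (A3) and (A4), the latter term has mean square $O(n^{-2}s^{-1})$. The terms $\beta s^2$ cancel in $T^\circ$, so
$$E(T^\circ-\tau)^2\le C(H^8+H^4n^{-1}+n^{-2}H^{-1})\le Cn^{-16/9}. \tag{A9}$$

*Correlation across scales.* Put $h_j=4^{-j}g$ for $j\le J=\lfloor0.55\log_4n\rfloor$, so that $h_j\geq n^{-19/20}$. Write $b^{(j)}$ and $U^{(j)}$ for $b$ and $U$ at $(h_j,g)$. Let $u_j$ be the function $K_{h_j}*K_{h_j}-K_{h_j}$ scaled to unit norm. For $i\ge1$ and $y=16^i$, again up to exponentially small terms,
$$0\le\langle u_j,u_{j+i}\rangle=\frac{3y^{1/4}}{4d_0}\int_1^2\!\!\int_y^{2y}(s+t)^{-5/2}\,dt\,ds\le\frac{1-2^{-3/2}}{2d_0}\,y^{-5/4}<6.2\times32^{-i}.$$
The off-diagonal entries in each row of this Gram matrix sum to at most $0.4$. Its eigenvalues therefore lie in $[0.6,1.4]$.

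Consider the variables $nh_j^{1/2}(k_0d_0A_2)^{-1/2}U^{(j)}$. Both $\|G_1\|$ and $\|K_{h_j}*K_g*K_g\|$ are $O(2^{-j}h_j^{-1/2})$. By (A5), the conditional covariance matrix of these variables is thus the Gram matrix of vectors within distance $C2^{-j}$ of the $u_j$, plus entries $O_\prec(n^{-\kappa})$.

Since $\sum_j4^{-j}<\infty$ and $J=O(\log n)$, there is a constant $j_0$ for which the following hold, outside a set of designs of probability $O(n^{-1})$:

- the correlation matrix of $(U^{(j)})_{j_0\le j\le J}$ has eigenvalues in $[0.5,1.45]$;
- the standard deviation of $U^{(j)}$ is of exact order $2^jn^{-4/5}$.

Let $Z_j$ be $U^{(j)}$ divided by its conditional standard deviation.

*Existence of a root.* Let $j_0\le j_1<j_2\le J$. Given a small constant $c>0$, enlarge $j_0$ so that $2|\beta|\le c2^{j_0-1}$ throughout $\mathcal P$. By (A7), (A9) and Chebyshev's inequality,
$$\max_{j_1\le j\le j_2}|b^{(j)}|+|T^\circ-\tau|\le c2^{j_1}n^{-4/5}$$
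except with probability $C4^{-j_1}n^{-8/45}$. Choose $c$ so that the right side is at most $0.01$ times each of the standard deviations concerned.

The function $h\mapsto T(h,g)$ is continuous. If (7) has no solution in $[h_{j_2},h_{j_1}]$, then on the above event either all these $Z_j$ are at least $-0.01$, or all are at most $0.01$. This is a persistence event, of the kind studied for the heat equation by Dembo & Mukherjee (2015). We bound its probability with two known results.

First, if a vector of standard normal variables $N_j$ is jointly normal with covariance matrix at most $\lambda I$, then
$$E\prod_j\phi_j(N_j)\le\prod_j\{E\phi_j(N_j)^\lambda\}^{1/\lambda}$$
for nonnegative $\phi_j$ (Chen et al., 2015, Theorem 1).

Secondly, let a sum of independent centred vectors $\xi_i\in\mathbb R^k$ have covariance matrix $\Sigma$. The error of its normal approximation on any convex set is at most $Ck^{1/4}\sum_iE|\Sigma^{-1/2}\xi_i|^3$ (Bentkus, 2005).

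Given the design, each $Z_j$ is linear in the independent $e_i$, with coefficients $O_\prec(n^{-1/2})$ by (A3). The approximation error is therefore $O(n^{-1/3})$. The standard normal distribution function satisfies $\Phi(0.01)^{1/1.45}<4^{-1/3}$. Hence
$$\mathrm{pr}(\text{no solution in }[h_{j_2},h_{j_1}])\le2\cdot4^{-(j_2-j_1)/3}+C4^{-j_1}n^{-8/45}+Cn^{-1/3}. \tag{A10}$$
Take $j_1=\lceil0.005\log_4n\rceil$ and $j_2=J$. Both $0.545/3$ and $8/45+0.005$ exceed $0.18$, which proves the first part of (8).

*The risk.* When a solution exists, $T(\hat h,g)=T^\circ$ and (A9) applies. Otherwise
$$T(\hat h,g)-\tau=(2\beta g^2+U)+(b-2\beta g^2),$$
with $b$ and $U$ evaluated at $(g,g)$. The first bracket is $O_\prec(n^{-4/5})$, and the second has mean square $O(n^{-2+\varepsilon})$ by (A7). This case therefore contributes $O(n^{-1.78+\varepsilon})=o(n^{-16/9})$.

Finally, for $h\le g=n^{-2/5}$ we have $N\le2/h$ and
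$$M\le-A_2(1-2^{-1/2})\|K_h\|^2\le-c/h.$$
Because (A8) is uniform in $h$, it applies at $\hat h$ and gives $E(v)\le nB_0$ for large $n$. By (3), $\rho_m\le\rho_\infty$.

### *Proof of (9)*

In (A10), take $j_1=j_0$ and let $j_2$ be large but fixed. This gives $g/\hat h=O_p(1)$.

By (A8), $v-v_0\prec n^{19/20}$ at $\hat h$. Hence $nE(\hat B)=E(v)/n\to B_0$. Together with (8), this proves the second assertion.

For the third,
$$nE(\hat W\mid O)=\frac n{n-1}\Big\{n^{-1}\sum_j\delta_j(1+L_j)Y_j^2-T^2-\frac v{n^2}\Big\}.$$
Since $L-r\prec n^{-\kappa}$ uniformly in $h$, we get $nE(\hat W)\to\operatorname{var}(Y)$. It remains to note that $\operatorname{var}(Y)+(1+m^{-1})B_0=c_0$.

### *Proof of (10)*

Take a nonzero smooth function $\phi$, supported in $(0,1)$ and antisymmetric about $1/2$. Put $k=\lceil n^{2/9}\rceil$ and $d=c_1k^{-2}$. For $s\in\{-1,1\}^k$, let
$$\phi_s(x)=d\sum_{j=1}^ks_j\phi(kx-j+1).$$
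Under $P_s$, let $f=1$, $\pi=(1+\phi_s)/2$, $Y\in\{-1,1\}$ and $\mu=\phi_s$. Let $P_0$ be the law with zero in place of $\phi_s$. For small $c_1>0$, all these laws belong to $\mathcal P$.

The likelihood ratio of one observation is
$$l_s=(1-\delta)(1-\phi_s)+\delta(1+\phi_s)(1+\phi_sY).$$
Since $\int\phi^3=0$,
$$E_0(l_sl_{s'})=1+\tfrac32d^2\|\phi\|^2k^{-1}\sum_js_js_j'+O(d^4).$$
The chi-squared divergence of the uniform mixture of the $P_s^n$ from $P_0^n$ is therefore at most
$$\exp(Cn^2d^4/k+Cnd^4)-1.$$
As $n^2d^4/k\le c_1^4$, a small $c_1$ makes their total variation distance at most $1/2$.

Put $\tau_0=2n^{-1}\sum\delta_iY_i$. Under $P_0$ we have $\tau=\tau_0$. Under each $P_s$, the difference $\tau-\tau_0$ has mean $-d^2\|\phi\|^2$ and standard deviation $O(dn^{-1/2})=o(d^2)$.

Consider the test that rejects $P_0$ when $|\tilde\mu-\tau_0|>d^2\|\phi\|^2/2$. Its two error probabilities sum to at least $1/2$. Under one of the laws, therefore, $|\tilde\mu-\tau|\ge d^2\|\phi\|^2/4$ with probability at least $1/4-o(1)$. Since $d^4\asymp n^{-16/9}$, (10) follows.

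### *Proof of (11)*

Fix a candidate, take $\Lambda$ large enough to cover the grid, and put $\eta=n^{-3/10}$. Call a function of $O$ *common* if it does not depend on the candidate.

Write $\mu_i^+=(S_gS_hY)_i$ and
$$y_i=(1-\delta_i)\Big\{m^{-1}\sum_\ell Y_i^+(\ell)-\mu_i^+\Big\}.$$
Let $T'$ and $T^{(-i)}$ be (2) at the bandwidths $c(n-1)^{-2/5}$, computed with all units and without unit $i$, respectively. Put $D_i=nT'-(n-1)T^{(-i)}$, and let bars denote averages over $i$. Since
$$\hat\mu^{(-i)}=T^{(-i)}+(n-1)^{-1}\sum_{j\ne i}y_j,$$
the jackknife criterion is a positive multiple, depending only on $n$, of
$$\Psi=n(n-1)\{(n-1)(T-T')+\bar D-T'\}^2+\sum_i(D_i-\bar D+y_i-\bar y)^2. \tag{A11}$$
We show that $\Psi$ is a common term plus $n^{1/2}$ times a variable with a conditional normal limit that is the same for all candidates.

*Change of bandwidth.* Let $T(\theta)$ use the bandwidths $\theta cn^{-2/5}$, with $\theta$ near one. Every derivative of $T(\theta)$ is $O_\prec(1)$, and $T(\theta)-\tau=O_p(n^{-4/5})$ at each deterministic $\theta$, by (5). A finite-difference formula with step $n^{-\varepsilon}$ and sufficiently high order gives $dT/d\theta=O_p(n^{-4/5+\varepsilon})$ at $\theta=1$. Since $T'$ corresponds to $\theta=1+O(n^{-1})$,
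$$(n-1)(T-T')=O_p(n^{-4/5+\varepsilon}).$$

*Deletion of a unit.* Work at the bandwidths of $T'$, and put $R_j=(S_gS_h\mu-\mu)_j\prec n^{-7/10}$. For $i\ne j$, define
$$\Delta_{ij}=\delta_j(L_j-L_j^{(-i)}),\qquad \Gamma_{ij}=(1-\delta_j)(R_j-R_j^{(-i)}),$$
and set both to zero for $i=j$. Then
$$D_i=\mu_i+\delta_i(1+L_i)e_i+(1-\delta_i)R_i+\sum_j\Delta_{ij}e_j+\sum_j\Gamma_{ij}.$$

Give unit $i$ a case weight $t_i$ in all kernel sums. Both $L_j$ and $R_j$ are homogeneous of degree zero in these weights, so their first partial derivatives sum to zero at $t=(1,\ldots,1)$.

Differentiation in $t_i$ either selects the terms with unit $i$ in a numerator, or multiplies a term by $K_s(X_i-\cdot)/(n\hat p_s)$. Each operation contributes a factor $O_\prec(\eta^2)$. For $l=1,2$ and $0\le t_i\le1$, the $l$th derivatives of $L_j$ and $R_j$ are thus $O_\prec(\eta^{2l})$ and $O_\prec(h\eta^{2l})$. They are smaller than any power of $n$ unless $X_i$ is within $h\log n$ of $X_j$, which holds for $O_\prec(\eta^{-2})$ units. Taylor's formula now gives, for Lipschitz $\phi$,
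$$\Delta_{ij}\prec\eta^2,\qquad\sum_i\Delta_{ij}\prec\eta^2,\qquad\sum_i\phi_i\Delta_{ij}\prec h. \tag{A12}$$
The same bounds hold for $\Gamma$ with an extra factor $h$. Consequently $\bar D-T'\prec n^{-1}$, and the first term of (A11) is $o_p(n^{1/2})$.

*The variance of the $D_i$.* Take $\phi=\mu-\mu_Y$, $\psi_i=\phi_i+\delta_ie_i/\pi_i$ and $\chi=\sigma^2/\pi$. The difference
$$D_i-\mu_Y-\psi_i=\delta_i(L_i-r_i)e_i+(1-\delta_i)R_i+\sum_j\Delta_{ij}e_j+\sum_j\Gamma_{ij}$$
is $O_\prec(\eta)$, so its sum of squares is $O_\prec(n^{2/5})$.

Multiply each of its four terms by $\psi_i$ and sum over $i$. The first gives
$$\sum_i\delta_i(L_i-r_i)\chi_i+O_\prec(n^{1/2}\eta)=\sum_i(1-\delta_i-\delta_ir_i)\chi_i+O_\prec(n^{3/10}),$$
by (A2) and the identity $\sum\delta_iL_i\chi_i=\sum(1-\delta_i)(S_gS_h\chi)_i$. The second is $O_\prec(n^{3/10})$. The third and fourth are $O_p(n^{1/5+\varepsilon})$, by (A12) and their conditional variances given the design. As $\bar D-\mu_Y=O_p(n^{-1/2})$, the sum $\sum(D_i-\bar D)^2$ is common up to $o_p(n^{1/2})$.

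*The imputation noise.* The conditional covariances of the $y_i$ are nonnegative and sum to $v/m=O_p(n)$. Also, $D_i-\bar D-\phi_i\prec\eta$ for recipients. It follows that
$$\Psi=\text{common term}+\Xi+o_p(n^{1/2}),\qquad \Xi=\sum_i(2\phi_iy_i+y_i^2).$$
The expansion of $\gamma_i$ in the proof of (A8) gives
$$E(\Xi\mid O)=m^{-1}\sum_i\{(1-\delta_i)\sigma_i^2+\delta_ir_i\zeta_i\}+O_\prec(n^{2/5}),$$
whose main term is common.

Given $O$ and the Step 1 draws $Y^*$, the variable $\Xi$ is a sum of independent terms, one for each recipient. Moreover,
$$E(\Xi\mid O,Y^*)=\sum_{\ell,k}\sum_iQ_{ik}\Big[\frac{2\phi_i}m\{Y_k^*(\ell)-\mu_i^+\}+\frac1{m^2}\{Y_k^*(\ell)-\mu_i^+\}^2\Big]+O_\prec(n\eta^2),$$
where the error collects products from different imputations. Given $O$, the main term is a sum of independent variables indexed by $(k,\ell)$.

In both sums the summands are $O_\prec(1)$. Their variances are polynomials in local moments of $Y$ of order at most four. By (A1), and Rosenthal's inequality for the Step 1 draws, these moments are within $O_\prec(\eta)$ of kernel averages of the true conditional moments. Those averages converge to the conditional moments in every $L^k(dx)$ with $k<\infty$. Together with $a-r\prec\eta$, this shows that the two conditional variances, divided by $n$, converge in probability to constants that do not depend on the candidate.

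For the sum over recipients the constant is
$$E[\{1-\pi(X)\}\operatorname{var}\{2\phi(X)\bar e_m+\bar e_m^2\mid X\}],$$
where $\bar e_m$ is the mean of $m$ conditionally independent residuals. It is positive: for $m\ge2$ the support of $\bar e_m$ has at least three points, on which a nonconstant quadratic cannot take a single value.

Apply Lyapunov's theorem at both stages and multiply the conditional characteristic functions. Given $O$, the variable $n^{-1/2}\{\Xi-E(\Xi\mid O)\}$ converges in distribution, in probability, to a nondegenerate centred normal law that is the same for every candidate. The criteria of different candidates are conditionally independent. Their minimiser thus has the limiting law of the position of the minimum of $|\mathcal C|$ independent, identically distributed normal variables, which proves (11).
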